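# Reinforcement Learning from a Single Trajectory: A Dichotomy in the Geometry of the State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of reinforcement learning in a predictive state representation (PSR) grows with its mixing time τ, when the learner has a single trajectory and no observability assumption is made. The answer depends on the shape of the cone of states. If the cone is polyhedral, which is the case of POMDPs, competing with finite-state policies of a given size takes at most $\tau^{1+o(1)}$ steps in every fixed dimension. For every other semialgebraic cone, environments built from $M$ copies of it take $\tau^{\Theta(M)}$ steps. In particular, PSRs of dimension $n$ need $\tau^{\Theta(n)}$ steps, even with two actions and two observations. They are therefore statistically harder than POMDPs by an arbitrarily large power of τ.

## 1. Introduction

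Linear models of sequences replace hidden states by vectors and transition probabilities by matrices of arbitrary sign (Jaeger, 2000; Littman et al., 2001). This relaxation is what makes spectral learning possible (Hsu et al., 2012; Boots et al., 2011). It also enlarges the model class. The states of a linear model fill a convex cone, and the model has a finite probabilistic realization exactly when this cone can be chosen polyhedral (Heller, 1965). Other cones describe quantum memories and more general systems (Fanizza et al., 2022).

Existing theory suggests that the extra generality is statistically free. Balle & Maillard (2017) used cone norms to obtain the same single-trajectory concentration bound for signed and for probabilistic automata. They proposed as the next step a PAC guarantee for reinforcement learning (RL) in PSRs under finite-state policies, going beyond the memoryless policies of Azizzadenesheli et al. (2016). Later episodic guarantees also treat POMDPs, PSRs and quantum environments alike (Zhan et al., 2022; Liu et al., 2022; Lumbreras et al., 2026), but they assume some form of observability or conditioning.

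Without such an assumption, the guarantee of Even-Dar et al. (2005) is exponential in the horizon. Combination locks give a lower bound exponential in the number of states (Krishnamurthy et al., 2016; Jin et al., 2020). These locks are POMDPs, so they cannot tell the two classes apart. Sekhari et al. (2021) obtain upper and lower bounds with the rank in the exponent of the horizon, for agnostic policy search in MDPs with very large observation spaces.

This paper treats the problem of Balle and Maillard with fixed alphabets and mixing as the only assumption. Polyhedrality turns out to be exactly the boundary between two regimes. Our contributions are the following.

(1) On a polyhedral cone, the number of steps needed to compete with finite-state policies is nearly linear in τ (Section 3).

(2) On *every* other semialgebraic cone, the exponent of τ grows linearly with the number of copies of the cone (Section 4). This is our main result. To our knowledge it is the first statistical separation between RL in PSRs and in POMDPs.

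(3) Uniformly random actions learn every environment of dimension $n$ in $\tau^{O(n)}$ steps, so the exponent in (2) has the right order (Section 5).

The main tool is a gate that stays open only while the frequency of an action matches a secret value. Its ancestor is the observation of Aaronson & Drucker (2011) that a small quantum automaton can detect arbitrarily small changes in the bias of a coin, which a classical one cannot (Hellman & Cover, 1970). Their automaton uses rotations, and a general cone has no such symmetries. We show that one curved piece of the boundary is enough.

Section 2 fixes the setting and states the dichotomy. Proofs not given in the text are in the appendices.

## 2. Background

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, each of size at least two, and let $\Sigma=\mathcal A\times\mathcal O$. States are row vectors.

**Environments and cones.** Let $\mathcal K\subset\mathbb R^d$ be a closed convex cone with nonempty interior. It comes with a column vector β such that $x\beta>0$ on $\mathcal K\setminus\{0\}$. We call $x\beta$ the *mass* of $x$. The vectors of mass one in $\mathcal K$ form a compact convex set $\mathcal S$. An *environment on* $\mathcal K$ consists of $\alpha\in\mathcal S$ and matrices with

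$$\mathcal K A_{a,o}\subseteq\mathcal K,\qquad \sum_o A_{a,o}\beta=\beta\quad\text{for every }a .$$

For $w\in\Sigma^\star$, the probability of the observations in $w$ given its actions is $\alpha A_w\beta$. Every PSR of rank $n$ has this form with $d=n$: take a minimal automaton and the closed cone generated by the vectors $\alpha A_w$. The dual of $\mathcal K$ is a backward cone in the sense of Balle & Maillard (2017).

In a product of cones, masses are added. Thus $\mathcal K^M$ describes a hidden register with $M$ values together with a memory of type $\mathcal K$, and $\mathbb R_+^M$ describes POMDPs with $M$ states. If $\mathcal S$ is a polytope with $R$ vertices, every environment on $\mathcal K$ is a POMDP with $R$ states. To see this, write the image of each vertex under $A_{a,o}$ as a nonnegative combination of vertices.

**Mixing.** The cone defines the norm $\|x\|=\min\{(y+z)\beta: x=y-z,\ y,z\in\mathcal K\}$, which satisfies

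$$\sum_o\|xA_{a,o}\|\le\|x\| .\tag{1}$$

Let $\bar A=|\mathcal A|^{-1}\sum_{a,o}A_{a,o}$. For an integer $\tau\ge2$, the environment is *τ-mixing* if $\|x\bar A^\tau\|\le\|x\|/2$ whenever $x\beta=0$. This is the mixing condition that Balle and Maillard impose under the uniform policy. It gives a stationary state $\bar\alpha\in\mathcal S$ with

$$\|x\bar A^t-\bar\alpha\|\le 2^{1-\lfloor t/\tau\rfloor}\qquad(x\in\mathcal S).\tag{2}$$

**The learning problem.** A known function $r:\mathcal O\to[0,1]$ gives the rewards. The value of a policy is its normalized discounted reward from $\bar\alpha$,

$$V(\pi)=\mathbb E^\pi_{\bar\alpha}[r(o_H)],$$

where $H\in\{1,2,\dots\}$ is an independent geometric time of mean τ. So τ is the effective horizon as well as a bound on the mixing time.

A *$k$-state policy* starts in memory state 1 and is given by kernels $\pi(a\mid i)$ and $\pi(j\mid i,a,o)$ with $i,j\in[k]$. A learner interacts with the environment for $T$ consecutive steps and outputs a policy of any form. It succeeds if this policy has value at least that of the best $k$-state policy minus ε.

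Let $T_k(\mathcal K,\tau,\varepsilon)$ be the least $T$ for which some learner succeeds with probability $2/3$ on every τ-mixing environment on $\mathcal K$ and every $r$. We write $T_\infty$ when the comparison is with all policies. Our results concern samples, not running time.

**Theorem 1 (Dichotomy)** *Let $\mathcal K\subset\mathbb R^d$ be semialgebraic. Fix the alphabets, $\varepsilon\in(0,1/2]$ and integers $k\ge m\ge1$, and put $M=2m+1$. As $\tau\to\infty$:*

*(a) If $\mathcal K$ is polyhedral, then $T_k(\mathcal K^M,\tau,\varepsilon)\le\tau(\log\tau)^{O(1)}$.*

*(b) If $\mathcal K$ is not polyhedral, then*

$$\Omega(\tau^{1+m/4})\le T_k(\mathcal K^M,\tau,\varepsilon)\le T_\infty(\mathcal K^M,\tau,\varepsilon)\le O(\tau^{1+8dM}).$$

Part (a) follows from Theorem 2. Part (b) follows from Lemma 2 and Theorems 3 and 4.

## 3. Polyhedral Cones

In a POMDP, the value of a finite-state policy is insensitive to relative changes in its parameters, however slowly the system mixes. This is a form of the entrywise perturbation bound for Markov chains (O'Cinneide, 1993).

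**Lemma 1 (Relative perturbations)** *Consider a POMDP with $R$ states and values computed from any fixed initial distribution. If corresponding entries of two $k$-state policies agree up to a factor $e^{\pm\eta}$, then their values differ by at most $4Rk\eta$.*

It is therefore enough to search a logarithmic grid. Let $D=k|\mathcal A|+k^2|\mathcal A||\mathcal O|$ be the number of entries of a policy.

> **Algorithm 1: Policy Search on a Logarithmic Grid**
>
> 1. Put $\eta=\varepsilon/(32Rk)$, $\zeta=\varepsilon/(8\tau D)$ and $t_0=\tau\lceil\log_2(32/\varepsilon)\rceil$.
> 2. Let $\mathcal G$ contain the $k$-state policies whose rows are normalizations of vectors with entries $e^{-j\eta}$, for integers $0\le j\le\lceil\eta^{-1}\log(1/\zeta)\rceil$.
> 3. For each $\pi\in\mathcal G$, repeat $O(\varepsilon^{-2}\log|\mathcal G|)$ times: act uniformly for $t_0$ steps, then run π for $t_0$ steps and record its normalized discounted reward.
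> 4. Return the policy with the best average.

**Theorem 2 (Polyhedral cones)** *If $\mathcal S$ is a polytope with $R$ vertices and $\varepsilon\le1/2$, then*

$$T_k(\mathcal K,\tau,\varepsilon)\le\tau\left(\frac{RD\log\tau}{\varepsilon}\right)^{O(D)} .$$

## 4. Curved Cones

Throughout this section, and in Appendices B and C, the letters $c$ and $C$ denote positive constants that depend only on $(\mathcal K,\beta)$.

### 4.1. The Geometry of a Curved Boundary

Call $\mathcal K$ *curved* if the set of extreme points of $\mathcal S$ has a nonempty relatively open subset that is a $C^3$ submanifold of positive dimension.

**Lemma 2** *A semialgebraic cone is either polyhedral or curved.*

The proof works in any o-minimal expansion of the real field. It therefore also covers the exponential and power cones of Fanizza et al. (2022).

A curved cone need not have continuous symmetries. It does have an affine motion that slides along the boundary to second order.

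**Lemma 3 (Sliding)** *Let $\mathcal K$ be curved. There are linear coordinates $x=(\lambda,v)$ with $\lambda=x\beta$ and $\mathcal S=\{1\}\times S$, where $0\in S$. There are also a linear form ℓ, a unit vector $b$ and a matrix $B$ such that:*

*(i) $c|s|^2\le\ell(s)\le1/2$ for all $s\in S$;*

*(ii) $\operatorname{dist}(s+h(b+sB),S)\le C_0(|h|\ell(s)+h^2)$ for all extreme points $s$ of $S$ and all $|h|\le1$, where $C_0$ is a constant.*

### 4.2. A Gate that Tests a Frequency

Put $x_0=(1,0)$. Fix a ball in $S$ with centre $z$ and radius ϱ, and let $\eta=\min\{1,\varrho/(2C_0)\}$. For $\delta\in(0,1/2]$ and $u\in[-1,1]$, define $q(x)=\delta\ell(v)+\delta^2\lambda$ and

$$xG_u=(1-\delta)\big(\lambda,\;v+\eta\delta u(\lambda b+vB)\big)+\frac{q(x)}2(1,z)+\big(\delta\lambda-q(x)\big)x_0 .\tag{3}$$

The first term slides the state by an amount proportional to $u$. The second repairs the small violation of the cone, and the third pulls the state back to $x_0$. Each step loses mass $q(x)/2$. Inputs that average to zero keep the state near $x_0$, where this loss is tiny. Biased inputs push it away.

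**Lemma 4 (Gate)** *The map $G_u$ is linear in $x$ and affine in $u$. It preserves $\mathcal K$ and does not increase mass on $\mathcal K$. Moreover:*

*(i) $x_0G_0^t\beta\ge1-\delta^2t$;*

*(ii) $x_0G_{u_1}\cdots G_{u_t}\beta\le\exp(1-c\,\delta t\,\bar u^2)$ for all $u_1,\dots,u_t\in[-1,1]$, where $\bar u$ is their average.*

### 4.3. A Lock with Real-Valued Keys

Let $\mathcal A=\mathcal O=\{0,1\}$ and $r(o)=o$. In larger alphabets, further actions copy action 0 and further observations never occur. Put

$$L=\Big\lfloor\frac{\tau}{20000\,m^2}\Big\rfloor,\qquad p=\frac1L,\qquad \delta=\frac1{2\sqrt L},$$

and assume $L\ge2$.

For $\theta\in[0,1]^m$ we define an environment $\mathcal E_\theta$ on $\mathcal K^m\times\mathbb R_+^{m+1}$. We call the copies of $\mathcal K$ *gates* $1,\dots,m$, and the rays *rooms* $W_0,\dots,W_m$. The system starts in $W_0$. At each step it emits 1 if it is in $W_m$ and 0 otherwise. It then moves as follows.

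- With probability $1/\tau$ it restarts in $W_0$.
- Otherwise a hidden bell rings with probability $p$. A ring moves $W_{j-1}$ to the state $x_0$ of gate $j$, and moves gate $j$ to $W_j$. It leaves $W_m$ in place.
- If neither happens, rooms stay in place. In gate $j$, action $a$ applies $G_{a-\theta_j}$, and the lost mass returns to $W_{j-1}$.

These rules define linear maps that preserve the cone. Equivalently, they define a hidden random process in which a gate in state $x\in\mathcal S$ ejects the system with probability $1-xG_{a-\theta_j}\beta$. The restarts give $\|x\bar A\|\le(1-1/\tau)\|x\|$ for vectors of zero mass, so $\mathcal E_\theta$ is τ-mixing.

Let $\pi_\theta$ be the following $m$-state policy. In state $j$ it plays 1 with probability $\theta_j$. After each step, with probability $p$, it redraws its state uniformly.

**Lemma 5 (The key works)** *In $\mathcal E_\theta$ we have $V(\pi_\theta)\ge0.9$.*

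**Lemma 6 (There is no master key)** *Let θ be uniform on $[0,1]^m$. For every fixed action sequence and every $t$, the probability of entering $W_m$ at step $t$ is at most $\Delta/\tau$, where $\Delta=(Cm^{10}/\tau)^{m/4}$.*

### 4.4. The Lower Bound

**Theorem 3 (Curved cones)** *For every curved $\mathcal K$ there is $C_1$ such that, for all $m\ge1$ and $\tau\ge C_1m^{10}$,*

$$T_m(\mathcal K^m\times\mathbb R_+^{m+1},\tau,1/2)\ \ge\ \tau\left(\frac{\tau}{C_1m^{10}}\right)^{m/4}.$$

*The same bound holds for $\mathcal K^{2m+1}$.*

**Proof.** Draw θ uniformly and write $V_\theta$ for the value in $\mathcal E_\theta$. We first show that every fixed policy π satisfies

$$\mathbb E_\theta V_\theta(\pi)\le2\Delta .\tag{4}$$

To be in $W_m$ at a given time, the system must have entered it and not restarted since. Summing Lemma 6 over the entry time shows that this has probability at most Δ, for any fixed action sequence.

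Now play $t$ uniform actions, followed by the actions that π takes when it observes only zeros. This sequence is independent of θ and of the environment. The policy can be rewarded at time $H$ only if, along this sequence, the system is in $W_m$ when π starts or enters it within the next $H$ steps. That has probability at most $\Delta+\mathbb E[H]\Delta/\tau=2\Delta$. Letting $t\to\infty$ and using (2) gives (4).

Fix the internal randomness of a learner, and let $\hat\pi$ be its output when all $T$ observations are zero. By Lemma 6, the learner sees a nonzero observation with probability at most $T\Delta/\tau$. Otherwise it outputs $\hat\pi$. By Lemma 5, success then requires $V_\theta(\hat\pi)\ge0.4$, which by (4) has probability at most $5\Delta$. A learner that succeeds with probability $2/3$ for every θ therefore satisfies

$$T\Delta/\tau+5\Delta\ge2/3 .$$

For $C_1$ large enough we have $L\ge2$ and $\Delta\le1/15$. Hence $T\ge\tau/(3\Delta)$, which implies the claim.

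For $\mathcal K^{2m+1}$, replace each room by a copy of $\mathcal K$ that is entered at $x_0$ and of which only the mass is read. □

**Remark 1** *The proof also bounds the time until the first reward is seen, so it applies to online learners. Allowing resets to the initial state does not affect it.*

**Remark 2** *The hard environments can be quantum. Let $\mathcal K$ be the cone of real positive semidefinite $2\times2$ matrices, so that $d=3$ and $\mathcal S$ is a disk. Extend $G_u$ to Hermitian matrices by first taking real parts. Every positive map of complex $2\times2$ matrices is the sum of a completely positive map and a completely positive map composed with transposition (Størmer, 1963). Transposition fixes real symmetric matrices, so on these $G_u$ has a Kraus representation. Splitting the Kraus operators into real and imaginary parts makes them real. Thus $\mathcal E_\theta$ is realized by a quantum memory of dimension $3m+1$.*

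## 5. The General Case

The upper bound uses only the frequencies of short words under uniform actions, which are the statistics of a spectral algorithm. We replace the inversion of a Hankel matrix by moment matching. The analysis rests on a quantitative version of the fact that short words determine a weighted automaton. No singular value appears in it.

For a policy π and a word $w$, let $\pi(w)$ be the product of the probabilities that π assigns to the actions along $w$.

**Lemma 7 (Short words control all policies)** *Suppose $N\times N$ matrices $A_{a,o}$ satisfy (1) for some norm. Let α and β be arbitrary vectors, and suppose $g(w)=\alpha A_w\beta$ satisfies $|g(w)|\le\xi$ for $|w|<N$. Then for every policy π, every $\tau\ge2$ and every $t$,*

$$\sum_{|w|=t}\pi(w)|g(w)|\le K_N\Big(1+\frac1{2\tau}\Big)^t\xi,\qquad K_N=N3^N(4|\mathcal O|N^3\tau)^{2N}.$$

> **Algorithm 2: Moment Matching from a Single Trajectory**
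>
> 1. Act uniformly at random for $T$ steps.
> 2. For $|w|<2n$, let $\hat f(w)$ be $|\mathcal A|^{|w|}$ times the frequency of $w$ in the trajectory.
> 3. Put $\xi=\varepsilon/(9K_{2n})$. Choose any τ-mixing environment of dimension at most $n$ with $|\bar\alpha A_w\beta-\hat f(w)|\le\xi/2$ for all these words.
> 4. Return an $\varepsilon/3$-optimal policy for it.

**Theorem 4 (All cones)** *Let $\varepsilon\le1/2$. With $T=(n|\Sigma|)^{O(n)}\,\tau^{8n+1}/\varepsilon^2$, Algorithm 2 returns, with probability at least $2/3$, a policy that is ε-optimal among all policies. This holds for every τ-mixing environment of dimension at most $n$, without knowledge of its cone.*

Apply Theorem 3 to the disk with $m=\lfloor(n-1)/4\rfloor$, so that the dimension is $4m+1\le n$. Together with Theorem 4 this gives the following.

**Corollary 1 (PSRs)** *There is an absolute constant $C$ such that the following holds for $n\ge5$ and $\tau\ge Cn^{20}$. With binary alphabets and $\varepsilon=1/2$, the minimax number of steps for τ-mixing environments of dimension at most $n$ is $\tau^{\Theta(n)}$. This is true both against $n$-state policies and against all policies.*

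## 6. Conclusion

Signed and probabilistic automata obey the same concentration bounds, but they differ sharply once the learner has to explore. Among semialgebraic state spaces, the polyhedral ones are the only ones for which the cost of competing with finite-state policies stays nearly linear in τ as copies are added. For all others, adaptive exploration can improve the worst-case exponent of random exploration by at most a constant factor.

We have not matched the constants in the exponent. Theorem 2 concerns comparison policies of fixed size. We also do not classify cones, such as those with fractal sets of extreme points, that are neither polyhedral nor curved.

# Supplementary Material

## A. Finite-State Policies in POMDPs

**Proof of Lemma 1.** Consider the Markov chain on pairs (hidden state, memory state) that follows the policy with probability $1-1/\tau$ and otherwise jumps to the initial distribution. Its unique stationary distribution μ is the law of the pair after $H-1$ steps of the policy. Hence

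$$V(\pi)=\sum_{x,i,a,o}\mu(x,i)\,\pi(a\mid i)\,\mathbb P(o\mid x,a)\,r(o).$$

By the Markov chain tree theorem, $\mu(x,i)$ is proportional to a sum over the spanning trees directed towards $(x,i)$. Each tree contributes the product of its $Rk-1$ transition probabilities.

Changing the policy multiplies each transition probability by a factor within $e^{\pm2\eta}$. So μ changes by a factor within $e^{\pm4(Rk-1)\eta}$, and $V$ by a factor within $e^{\pm4Rk\eta}$. Both values lie in $[0,1]$, so they differ by at most $1-e^{-4Rk\eta}\le4Rk\eta$. □

**Proof of Theorem 2.** Take any $k$-state policy, raise its entries to at least ζ, and renormalize. The old and new policies can be coupled so that they separate with probability at most $D\zeta$ per step. The value therefore changes by at most $\tau D\zeta=\varepsilon/8$.

Rounding the raised entries down to the grid before renormalizing changes each probability by a factor within $e^{\pm\eta}$. By Lemma 1 this costs another $\varepsilon/8$. So $\mathcal G$ contains a policy within $\varepsilon/4$ of the best $k$-state policy.

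Each recorded reward lies in $[0,1]$. Given the past before its repetition, its mean is within $\varepsilon/8$ of $V(\pi)$. Indeed, the error in the initial state is at most $\varepsilon/16$ by (2), and the truncation costs at most $\varepsilon/32$. By Azuma's inequality and a union bound, all averages are within $\varepsilon/4$ of the true values with probability at least $2/3$. The output then loses at most $3\varepsilon/4$.

The number of steps is $O(t_0|\mathcal G|\varepsilon^{-2}\log|\mathcal G|)$, and $|\mathcal G|\le(2+\eta^{-1}\log(1/\zeta))^D$. □

## B. Geometry of Curved Cones

Let $E$ denote the set of extreme points of $\mathcal S$.

**Proof of Lemma 2.** The set $E$ is semialgebraic by the Tarski–Seidenberg theorem. If it is finite, $\mathcal S$ is a polytope.

Otherwise we use two standard facts (van den Dries, 1998). A semialgebraic set is a finite disjoint union of $C^3$ cells, and the frontier $\overline X\setminus X$ of a nonempty semialgebraic set $X$ has smaller dimension than $X$.

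Take a cell of $E$ of maximal dimension, which is positive, and remove from it the closures of the other cells. The removed part lies in their frontiers, so it has smaller dimension. What remains is a nonempty $C^3$ submanifold that is open in $E$. □

**Proof of Lemma 3.** Identify $\mathcal S$ with a convex body $S\subset\mathbb R^{d-1}$. Let $O$ be an open set such that $E\cap O$ is a nonempty $C^3$ submanifold of positive dimension.

We locate a good point by the farthest-point argument from the proof of Straszewicz's theorem. Take $s_1\in E\cap O$. Being extreme, it lies outside the compact convex hull of $S\setminus O$, so a hyperplane strictly separates the two. Choose $y$ far away along the normal, on the side opposite to $s_1$. Then $s_1$ is farther from $y$ than every point of $S\setminus O$.

A point of $S$ farthest from $y$ is extreme, and by this choice it lies in $O$. Make it the origin. For $s\in S$, the inequality $|s-y|^2\le|y|^2$ reads $|s|^2\le2\langle s,y\rangle$. A small positive multiple of $\langle\cdot,y\rangle$ therefore satisfies (i).

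Next take a $C^3$ chart around 0, inside $O$, that maps $E$ to a piece of a linear subspace. In this chart, multiply a constant vector field parallel to the subspace by a smooth bump function. Pull it back and extend it by zero. After scaling, this gives a compactly supported $C^2$ vector field $X$ with $|X(0)|=1$ whose flow $\Phi_h$ preserves $E$.

Let $b+sB$ be the first-order Taylor polynomial of $X$ at 0. Uniformly on $S$,

$$\Phi_h(s)=s+hX(s)+O(h^2),\qquad X(s)=b+sB+O(|s|^2).$$

Since $\Ph_h(s)\in S$ for $s\in E$, claim (ii) follows from (i). □

**Proof of Lemma 4.** Linearity in $x$ and affinity in $u$ are clear from (3), as is the identity $xG_u\beta=\lambda-q(x)/2$. On $\mathcal K$ we have $\delta^2\lambda\le q(x)\le\delta\lambda$, because $0\le\ell\le1/2$ on $S$ and $\delta\le1/2$.

**Step 1: Invariance.** It suffices to treat $x=(1,s)$ with $s$ extreme, since these vectors generate $\mathcal K$. By Lemma 3,

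$$s+\eta\delta u(b+sB)=s'+y,\qquad s'\in S,\quad |y|\le C_0\eta\,q(x)\le\varrho\,q(x)/2 .$$

Writing $q=q(x)$, we get

$$xG_u=(1-\delta)(1,s')+\frac q2\Big(1,\ z+\frac{2(1-\delta)y}{q}\Big)+(\delta-q)x_0 .$$

Each of the three terms lies in $\mathcal K$.

**Step 2: Balanced inputs.** Write $x_0G_0^t=(\lambda_t,v_t)$ and $\ell_t=\ell(v_t)$. Since $\lambda_t\le1$ and $\ell(z)\le1/2$,

$$\ell_{t+1}\le(1-\delta)\ell_t+\tfrac14(\delta\ell_t+\delta^2).$$

By induction $\ell_t\le\delta$. Each step then loses mass at most $\delta^2$, which proves (i).

**Step 3: Arbitrary inputs.** Now write $x_0G_{u_1}\cdots G_{u_i}=\lambda_i(1,s_i)$, and put $\kappa_i=q(1,s_i)/2\le1/4$. Then $\lambda_{i+1}=(1-\kappa_i)\lambda_i$, so

$$\Lambda:=-\log\lambda_t\ \ge\ \sum_{i<t}\kappa_i\ \ge\ c\,\delta\sum_{i<t}(|s_i|^2+\delta).\tag{5}$$

The second component of (3) gives

$$(1-\kappa_i)s_{i+1}=(1-\delta)\big(s_i+\eta\delta u_{i+1}(b+s_iB)\big)+\kappa_iz .$$

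The set $S$ is bounded and $\kappa_i\le C\delta(|s_i|+\delta)$. Hence

$$|s_{i+1}-s_i-\eta\delta u_{i+1}b|\le C\delta(|s_i|+\delta).$$

Sum over $i<t$, then apply the Cauchy–Schwarz inequality and (5):

$$\eta\delta t|\bar u|\ \le\ C+C\delta\sum_{i<t}(|s_i|+\delta)\ \le\ C+C\sqrt{\delta t\Lambda}.$$

If $\delta t\ge1$, this yields $\delta t\bar u^2\le C(1+\Lambda)$. If $\delta t<1$, the same inequality is trivial. It is equivalent to (ii). □

## C. Analysis of the Lock

**Proof of Lemma 5.** Suppose first that there are no restarts. Say that the system has level $j-1$ when it is in $W_{j-1}$ or in gate $j$, and level $m$ in $W_m$. The level never decreases.

Consider $3L$ steps that begin at level $j-1<m$, after an arbitrary past. We use $1/4\le(1-1/L)^L\le1/2$. The following two events are independent.

- The policy redraws its state during the first $L$ steps, its last such draw is $j$, and it does not redraw during the next $2L$ steps. This has probability at least $1/(32m)$.
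- The bell rings during the second block of $L$ steps and again during the third. This has probability at least $1/4$.

Condition on both events and on the ring times. After the first ring in the second block, either the level is at least $j$, or the system has just entered gate $j$ at $x_0$.

In the latter case, fewer than $2L$ steps pass before the next ring. The actions in these steps are independent of each other and of the past, with mean $\theta_j$. Since $G_u$ is affine in $u$, the probability of staying in the gate for these $t<2L$ steps is

$$x_0G_0^t\beta\ge1-2L\delta^2=1/2 .$$

The next ring then raises the level.

So in any $3L$ steps the level rises with conditional probability at least $1/(256m)$. From any starting point, the time to reach $W_m$ is stochastically dominated by $3L$ times a sum of $m$ independent geometric variables of mean $256m$. Call this variable σ. Its mean is $768m^2L\le0.04\,\tau$.

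Now restore the restarts. The observation $o_H$ reports the position after $H-1$ steps. Let $Z$ be the length of the final run of these steps that contains no restart. Then $\mathbb P(Z<s)\le2s/\tau$ for every integer $s\ge0$. The variable $Z$ depends only on $H$ and the restart coins, which are independent of all other random choices. Taking σ independent of $Z$,

$$1-V(\pi_\theta)\le\mathbb P(Z<\sigma)\le2\,\mathbb E\sigma/\tau\le0.08 .\qquad\square$$

**Proof of Lemma 6.** Integrating the Gaussian bound of Lemma 4(ii) gives, for all $t\ge0$ and all bits $a_1,\dots,a_t$,

$$\int_0^1x_0G_{a_1-\vartheta}\cdots G_{a_t-\vartheta}\beta\,d\vartheta\le\frac{C}{\sqrt{\delta(t+1)}} .\tag{6}$$

If the system enters $W_m$ at step $t$, it has passed all the gates in order since its last restart, or since the start if there was none. So there are steps

$$i_1<i_1'<i_2<i_2'<\dots<i_m<i_m'=t$$

with no restart between $i_1$ and $t$, such that the system enters gate $j$ at step $i_j$ and stays there until it moves to $W_j$ at step $i_j'$. Put $t_j=i_j'-i_j-1$ and $g_j=i_{j+1}-i_j'-1$. These numbers determine all the steps.

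For fixed steps and fixed θ, successive conditioning bounds the probability of this event by

$$\prod_{j<m}(1-1/\tau)^{g_j}\ \prod_{j\le m}p^2(1-p)^{t_j}\lambda_j(\theta_j).$$

Here $\lambda_j(\theta_j)$ is the integrand of (6) for the $t_j$ actions strictly between $i_j$ and $i_j'$.

The coordinates of θ are independent, so the expectation factorizes and (6) applies to each factor. Summing over a gap $g_j$ gives a factor τ. Summing over a duration $t_j$ gives

$$\sum_{s\ge0}\frac{Cp^2(1-p)^s}{\sqrt{\delta(s+1)}}\le Cp^{3/2}\delta^{-1/2}\le Cp^{5/4}.$$

The probability of entering $W_m$ at step $t$ is therefore at most $\tau^{-1}(C\tau p^{5/4})^m$. Since $p\le Cm^2/\tau$, this is at most $\Delta/\tau$. □

## D. Stability of Weighted Automata

**Proof of Lemma 7.** We combine a pivoted Arnoldi iteration with the familiar diagonal rescaling of nearly triangular matrices.

We may assume $\alpha\ne0$ and restrict to the span of the vectors $\alpha A_w$, which can only decrease $N$. By John's theorem there is a Euclidean norm with $|x|\le\|x\|\le\sqrt N|x|$. In particular $|xA_\sigma|\le\sqrt N|x|$ for $\sigma\in\Sigma$.

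**Step 1: A graded basis.** Put $v_1=\alpha$. Given $v_1,\dots,v_k$ with $k<N$, consider the components of the vectors $v_iA_\sigma$, for $i\le k$ and $\sigma\in\Sigma$, orthogonal to $v_1,\dots,v_k$. Let $v_{k+1}$ be the longest of them divided by $\sqrt N$. It is nonzero because the vectors $\alpha A_w$ span the space.

The lengths $s_k=|v_k|$ are nonincreasing. Indeed, old components only get shorter, and $|v_kA_\sigma|\le\sqrt Ns_k$.

Write $v_iA_\sigma=\sum_jc_{ij}v_j$. Then $|c_{ij}|\le\sqrt N$. For $j\le i$ this follows from $s_i\le s_j$, and for $j>i$ from the choice of $v_j$. In the orthonormal basis $v_j/s_j$ we therefore have

$$|A_\sigma(i,j)|\le\sqrt N\min\{1,s_j/s_i\}.\tag{7}$$

Moreover $v_{k+1}=N^{-1/2}(v_iA_\sigma-\sum_{j\le k}c_{ij}v_j)$ for some $i\le k$ and some σ. By induction, $v_j$ is a combination of vectors $\alpha A_w$ with $|w|<j$, whose coefficients have absolute sum at most $3^{j-1}$. Hence $|v_j\beta|\le3^N\xi$.

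**Step 2: Blocks and weights.** Let $\gamma=1/(4|\mathcal O|N^3\tau)$. Split the indices into blocks by cutting between $i$ and $i+1$ whenever $s_{i+1}<\gamma^2s_i$. Put $\omega_1=1$. Let $\omega_{i+1}=\gamma\omega_is_i/s_{i+1}$ at a cut, and $\omega_{i+1}=\omega_i$ elsewhere.

At a cut, $\omega_i$ grows by a factor of at least $1/\gamma$, and $\omega_is_i$ is multiplied by γ. Elsewhere $\omega_is_i$ is multiplied by a factor in $[\gamma^2,1]$. Thus $\omega_js_j\ge\gamma^{2N}s_1$ for every $j$. By (7), for $i$ and $j$ in different blocks,

$$|A_\sigma(i,j)|\,\omega_j/\omega_i\le\sqrt N\gamma .\tag{8}$$

**Step 3: A new norm.** Obtain $A^0_\sigma$ from $A_\sigma$ by deleting the entries $(i,j)$ for which $j$ is in a later block than $i$. By (7), each deleted entry has size at most $\sqrt N\gamma^2$. Therefore

$$\sum_o\|xA^0_{a,o}\|\le(1+|\mathcal O|N^2\gamma^2)\|x\| .\tag{9}$$

The span $F_l$ of the first $l$ blocks is invariant under every $A^0_\sigma$. For $y$ supported on block $l$, define the quotient norm $\|y\|_l=\min_{y'\in F_{l-1}}\|y+y'\|$. It lies between $|y|$ and $\sqrt N|y|$. By invariance, the $l$-th diagonal blocks of the matrices $A_{a,o}$ satisfy (9) in this norm.

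Let $x^{(l)}$ be the part of $x$ in block $l$, and let $\omega^{(l)}$ be the common weight of that block. Define

$$\|x\|_*=\sum_l\omega^{(l)}\|x^{(l)}\|_l .$$

This norm is within a factor $\sqrt N$ of $\sum_j\omega_j|x_j|$ in both directions. By (8), the part of $A_\sigma$ outside the diagonal blocks has operator norm at most $N^{5/2}\gamma$ for $\|\cdot\|_*$. Altogether,

$$\sum_o\|xA_{a,o}\|_*\le(1+2|\mathcal O|N^3\gamma)\|x\|_*=\Big(1+\frac1{2\tau}\Big)\|x\|_* .$$

**Step 4: Conclusion.** By induction on $t$,

$$\sum_{|w|=t}\pi(w)\|\alpha A_w\|_*\le\Big(1+\frac1{2\tau}\Big)^t\|\alpha\|_*,\qquad\|\alpha\|_*\le\sqrt Ns_1 .$$

Steps 1 and 2 give, for every $x$,

$$|x\beta|\le3^N\xi\sum_j\frac{|x_j|}{s_j}\le\frac{3^N\gamma^{-2N}\sqrt N\,\xi}{s_1}\,\|x\|_* .$$

Combining the last two displays proves the lemma. □

**Proof of Theorem 4.** Fix a nonempty word $w$ with $|w|<2n$. Let $Y_s$ indicate that $w$ occurs at position $s$, and put $\mu=|\mathcal A|^{-|w|}\bar\alpha A_w\beta$. For $s'\ge s+2n$, conditioning on the past and using (2) gives

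$$\big|\mathbb E[(Y_s-\mu)(Y_{s'}-\mu)]\big|\le2^{1-\lfloor(s'-s-2n)/\tau\rfloor}.$$

So the frequency of $w$ estimates μ with mean squared error $O((n+\tau)/T)$. By Chebyshev's inequality and a union bound, all $\hat f(w)$ are within $\xi/2$ of their targets with probability at least $2/3$, provided

$$T\ge C\,|\Sigma|^{2n}|\mathcal A|^{4n}(n+\tau)/\xi^2$$

for an absolute constant $C$. The stated value of $T$ meets this requirement.

On that event the true environment is feasible in step 3. The chosen environment therefore agrees with it to within ξ on all words shorter than $2n$, when both start from their stationary states. Their difference is computed by the direct sum of the two automata. This sum has dimension at most $2n$ and satisfies (1) for the sum of the two cone norms.

By Lemma 7, the two values of any policy differ by at most

$$K_{2n}\,\xi\sum_{t\ge1}\frac1\tau\Big(1-\frac1\tau\Big)^{t-1}\Big(1+\frac1{2\tau}\Big)^t\le3K_{2n}\xi=\varepsilon/3 .$$

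A policy that is $\varepsilon/3$-optimal in the chosen environment is thus ε-optimal in the true one. □
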